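# Blind Spots: Scalar Plants that Need Continuous Observers and Youla Controllers of Arbitrarily High Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear Youla parameterization of Barbara, Wang, Megretski, and Manchester guarantees d-tube contraction, given a suitable base controller and a contracting observer of the same order as the plant. We ask how many states are needed when these components have to be built. Suppose a globally Lipschitz plant admits a contracting Lipschitz state feedback, and its state is a Lipschitz function of the last $N$ inputs and outputs. Then a delay line of length $N$ restores the guarantee. Our main result is that this linear growth in $N$ is unavoidable, even for plants with one state. For every $m$ we construct a smooth scalar plant of this kind, with one input, two outputs, and $N=5m+2$, for which no observer with a continuous state update and fewer than $m$ states converges. For the same plant, a base controller with continuous dynamics and a Lipschitz output needs at least $(m-1)/2$ states if every contracting and Lipschitz Youla parameter with access to a reference signal is to give d-tube contraction. Dropping the global Lipschitz bound and the uniform horizon, we obtain a single smooth, detectable scalar plant with no convergent continuous observer of any finite order.

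**Index Terms.** Youla parameterization, nonlinear observers, contraction, lower bounds, dimension theory

## I. Introduction

An observer-based policy summarizes the history of inputs and measurements in a state vector. For a detectable linear plant, a vector the size of the plant state is enough [2]. Nonlinear designs often keep this convention.

The stable-by-design policies of Barbara, Wang, Megretski, and Manchester [1] are an example. A learned Youla parameter acts on known inputs and on the prediction errors of an observer, and its output is added to that of a base controller. Their Theorem 4 gives a *d-tube contracting and Lipschitz* closed loop for every contracting and Lipschitz parameter. It assumes a base controller that makes the loop contracting and Lipschitz (A1), and a contracting, Lipschitz, and correct observer of the plant's order (A2–A3). The authors identify the observer as the price of their approach, and its construction as future work.

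### A. Objectives of this Paper

For linear plants, both components follow from stabilizability and detectability. We examine the corresponding nonlinear questions.

- **Q1. Existence:** Do a contracting state feedback and a strong form of detectability suffice for the conclusion of [1, Thm. 4]?
- **Q2. Order:** Can the observer and base controller be chosen with orders bounded by some function of the plant's state, input, and output dimensions?

The answer to Q1 is yes, by a standard construction. The answer to Q2 is no, and is the subject of this paper.

### B. Orders of Nonlinear Observers

Dimension bounds are known for plants without inputs. Kazantzis–Kravaris/Luenberger (KKL) observers use a stable linear filter with $n_x+1$ complex states per output, followed by a static readout. They exist on bounded sets under backward distinguishability and regularity conditions [3], [4].

The theory extends to plants with inputs [5], but the readout then depends on the past input, whose storage is not counted. Designs based on a data window have a size that grows with the window [6], [7]. Our result shows that, once all memory is counted, this growth is necessary in the worst case.

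Contracting observers are constructed in [8], [9]. They also enter the contraction-based Youla theory of [10] and the recent separation principle of [11]. These works do not give lower bounds on the order.

The closest negative results that we know impose stronger demands. Hazewinkel, Marcus, and Sussmann [12] rule out finite-dimensional filters that compute *exact* conditional statistics for the cubic sensor. Smith and Sondergeld [13] show that *stable* linear compensators can need unbounded order. We ask only for asymptotic convergence on noise-free data, and place no stability requirement on the observer. We are not aware of an earlier unbounded lower bound in this setting.

Our proof treats the observer state as a continuous message from the past to the future, a viewpoint related to Abelson's work on distributed computation [14]. The use of disjoint product sets is borrowed from communication complexity [15]. The topological tool is Lebesgue's covering theorem [16].

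### C. Contributions & Paper Outline

- We construct smooth scalar plants, reconstructible from $5m+2$ samples, for which every convergent continuous observer has at least $m$ states. This holds even for time-varying observers with arbitrary readouts and arbitrarily slow convergence.
- We show that the conclusion of [1, Thm. 4] requires a base controller with at least $(m-1)/2$ states on these plants, whatever generates the innovations. This assumes continuous controller dynamics, a Lipschitz output map, and a reference input.
- We match both bounds up to constant factors.
- We give one smooth, detectable scalar plant, not required to be globally Lipschitz, with no convergent continuous observer of finite order.

**Table I.** Observer orders across problem settings.

| Setting | Order | Source |
|---|---|---|
| Linear and detectable | at most $n_x$ | [2] |
| No inputs, KKL hypotheses | at most $2(n_x+1)n_y$ | [3], [4] |
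| Inputs, reconstructible from $N$ samples | at most $N(n_\eta+n_u+n_y)$ | Thm. 1, cf. [6], [7] |
| The same, with $n_x=n_u=1$, $n_y=2$ | at least $\lfloor (N-2)/5\rfloor$ in the worst case | Thm. 2 |

Section II formulates the problem, and Section III gives the upper bound. Section IV states the lower bounds, and Section V constructs the plants. Proofs are in the Appendix.

### D. Notation

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|x\|_T^2=\sum_{t=0}^T|x_t|^2$. For two trajectories, $\Delta x=x^a-x^b$. Smooth means $C^\infty$. The constant $C$ may change from line to line, but never depends on signals or initial states.

## II. Problem Formulation

### A. Problem Statement

As in [1], the plant is
$$
x_{t+1}=f(x_t,\eta_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t, \tag{1}
$$
where $\eta$ is a known input, $d=[w;v]$ is unknown, and $z=[x;u]$ is the controlled output. A Youla controller consists of a base controller $\mathcal K_b$ and a parameter $\mathcal Q$:
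$$
\begin{aligned}
\mathcal K_b:&\quad s_{t+1}=f_b(s_t,\eta_t,u_t,y_t), &\hat u_t&=k(s_t,\eta_t,y_t),\\
\mathcal Q:&\quad q_{t+1}=f_q(q_t,\eta_t,\tilde y_t), &\tilde u_t&=h_q(q_t,\eta_t,\tilde y_t).
\end{aligned}\tag{2}
$$
Here $s_t\in\mathbb R^{n_s}$, the control is $u=\hat u+\tilde u$, and $\tilde y=y-h(\hat x)$ is formed from a state estimate $\hat x$. Any observer states used by $\mathcal K_b$ are counted in $s$.

We allow a much larger class of observers than [1].

**Definition 1 (Continuous observer).** A *continuous observer of order $n_o$* is a system
$$
\xi_{t+1}=F_t(\xi_t,\eta_t,u_t,y_t),\qquad \hat x_t=H_t(\xi_t,y_t) \tag{3}
$$
with a specified initial state $\xi_0\in\mathbb R^{n_o}$, continuous maps $F_t$, and arbitrary maps $H_t$. It *converges* if $\hat x_t-x_t\to0$ along every trajectory of (1) with $d=0$.

Observers satisfying A2–A3 of [1] are convergent continuous observers of order $n_x$. Recurrent equilibrium networks and LSTMs also have the form (3).

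### B. Definitions of Stability & Reconstructibility

A system is *contracting* if there are $\beta>0$ and $\alpha\in[0,1)$ such that any two state trajectories with the same input satisfy $|\Delta x_t|\le\beta\alpha^t|\Delta x_0|$. It is *Lipschitz* if it has finite incremental $\ell_2$ gain.

**Definition 2 (d-tube properties [1]).** A closed loop with state $\chi$ is *d-tube contracting* if any two trajectories with the same $(\eta,d)$ satisfy
$$
|\Delta\chi_t|\le\kappa(\chi_0^a,\chi_0^b)\alpha^t+\gamma\max_{\tau<t}|d_\tau|.
$$
It is *d-tube Lipschitz* if any two trajectories satisfy
$$
\|\Delta z\|_T\le\gamma\big(\|\Delta\eta\|_T+\|d^a\|_T+\|d^b\|_T\big)+\kappa(\chi_0^a,\chi_0^b).
$$
The constants $\alpha\in[0,1)$, $\gamma>0$ and the function $\kappa\ge0$ are independent of the inputs and of time.

**Definition 3 (Reconstructibility).** The plant (1) is *$N$-reconstructible* if $f,h$ are globally Lipschitz and any two trajectories with $d=0$ and the same $(\eta,u)$ satisfy
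$$
|\Delta x_N|\le C\sum_{t=0}^{N-1}|\Delta y_t|. \tag{4}
$$

This is a strong form of detectability: it holds in finite time, globally, and uniformly over all inputs. If it holds for $N$, it holds for every larger horizon.

## III. An Upper Bound via Delay Lines

We first answer Q1. The construction combines the window estimator of [6], [7] with certainty equivalence and the error-tube argument of [1]. We include it as the benchmark for the lower bounds.

**Theorem 1.** Let (1) be $N$-reconstructible.

1. It has a time-invariant, contracting and Lipschitz observer of order $N(n_\eta+n_u+n_y)$ with $\hat x_t=x_t$ for all $t\ge N$ whenever $d=0$.
2. Suppose also that a Lipschitz map $k_0$ makes $x_{t+1}=f(x_t,\eta_t,k_0(\eta_t,x_t)+\tilde u_t)$ contracting, with $(\eta,\tilde u)$ as input. Use this observer in (2), with $\hat u=k_0(\eta,\hat x)$. Then the closed loop is d-tube contracting and Lipschitz for every contracting $\mathcal Q$ with globally Lipschitz $f_q,h_q$.

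This observer stores the whole window. Since the plant carries only $n_x$ numbers forward in time, one might expect most of that storage to be unnecessary.

## IV. Lower Bounds for Scalar Plants

Our examples have the form
$$
\mathcal G_m:\qquad x_{t+1}=f(x_t)+u_t+w_t,\qquad y_t=g(x_t)\begin{bmatrix}1\\x_t\end{bmatrix}+v_t, \tag{5}
$$
where $x_t,u_t\in\mathbb R$, and $f$ and $1-g$ are smooth with compact support. The sensor reports the state except near finitely many *blind spots*, on which $g=0$. The known input $\eta$ is a scalar reference that does not enter the plant.

### A. Observers

**Theorem 2.** For every integer $m\ge1$ there is a plant (5) with the following properties.

1. It is $(5m+2)$-reconstructible.
2. For every continuous observer of order $n_o<m$, there is a trajectory with $d=0$, $u_t\in[0,2]$, and $y\equiv0$ such that
$$
|x_t-\hat x_t|\ge9\qquad\text{for all } t\equiv2m+1 \pmod{3m+1}.
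$$

The two parts are compatible because (4) compares trajectories with the *same* input. The observer is defeated by trajectories with different inputs, after it has lost the difference between them.

In particular, A2–A3 of [1] cannot hold for $\mathcal G_m$ when $m\ge2$. Replacing contraction by plain convergence does not help. Neither does adding any number of states that depends only on the plant's dimensions.

**Remark 1.** The obstruction has a quantitative form for nearby plants. Suppose another plant, for instance a polynomial one, has dynamics and output maps within $\varepsilon$ of those in (5) on the blind spots, for $u\in[0,2]$. The trajectory in Theorem 2 is then a trajectory of that plant with $|w_t|,|v_t|\le\varepsilon$. A continuous observer of order below $m$ can therefore satisfy $\limsup_t|x_t-\hat x_t|\le\gamma\sup_t|d_t|$ only if $\gamma\ge6/\varepsilon$.

### B. Youla Controllers

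A Youla controller might avoid state estimation by generating its innovations in some other way. The next result shows that the order remains large.

**Theorem 3.** Consider $\mathcal G_m$ with a controller (2) in which $f_b$ is continuous, $k$ is $\ell$-Lipschitz, and $\tilde y$ is produced by any system. If the closed loop is d-tube contracting for the static parameter $\tilde u=(\ell+1)\eta$, then
$$
n_s\ge\frac{m-1}{2}.
$$
In particular, this bound holds if every contracting and Lipschitz $\mathcal Q$ gives a d-tube contracting closed loop.

**Remark 2.** Finding one stabilizing controller for $\mathcal G_m$ is easy. Take a constant input $u_0$ so negative that $f(f(x)+u_0)=0$ for all $x$. Then $|x_{t+2}-u_0|\le C(|w_t|+|w_{t+1}|)$, so the loop is d-tube contracting and Lipschitz with no controller states. The cost in Theorem 3 comes from requiring stability for a free Youla parameter.

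### C. Sharpness and a Plant of Infinite Order

Theorem 1 applies to (5) with $k_0=-f$, and $\eta$ need not be stored. This determines the worst-case growth of both orders.

**Corollary 1.** Let $N\ge7$ and $m=\lfloor(N-2)/5\rfloor$. Over all $N$-reconstructible plants of the form (5):

1. The worst-case minimal order of a convergent continuous observer lies between $m$ and $3N$.
2. The worst-case minimal order of a base controller, with continuous $f_b$ and Lipschitz $k$, that achieves the conclusion of Theorem 1.2 lies between $(m-1)/2$ and $3N$.

All the examples can also be placed in one plant.

**Corollary 2.** There is a plant of the form (5), with $f,g$ smooth but without the support conditions or a global Lipschitz bound, such that:

1. Any two trajectories with $d=0$ and the same inputs and outputs coincide after a finite time. This time is bounded uniformly over all inputs and over bounded sets of initial states.
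2. No continuous observer of any finite order converges.

## V. Construction of the Plants

### A. What a Small Observer Forgets

We regard $m$ consecutive inputs in $[0,1]$ as a *word* in $[0,1]^m$. A *$\delta$-crossing in direction $c$* is a finite sequence of words $a^0,\dots,a^r$ with
$$
|a^{j+1}-a^j|_\infty\le\delta,\qquad a^0_c=0,\qquad a^r_c=1.
$$
The following is a standard consequence of Lebesgue's covering theorem.

**Lemma 1.** If $\varphi:[0,1]^m\to\mathbb R^{n_o}$ is continuous and $n_o<m$, then for every $\delta>0$ it is constant on some $\delta$-crossing.

So in every block of $m$ steps, a small observer confuses all the words of some crossing. That crossing depends on the observer and its current state. The plant must be prepared for all of them.

**Lemma 2.** For every $m\ge1$ there are $\delta>0$ and a finite family $\mathcal B$ of pairwise disjoint, closed, axis-parallel cubes in $[-\frac12,\frac32]^{2m}$ with the following property. Each cube has a *type* in $\{1,\dots,m\}\times\{+,-\}$, and for any two $\delta$-crossings $X,X'$, the product $X\times X'$ meets a cube of every type.

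The cubes are chosen at random from a grid of spacing $1/n$. A product of two grid paths of length $n$ has $n^2$ points, whereas for fixed $m$ there are only $e^{O(n)}$ such products. A union bound therefore applies.

### B. A Graph that Tests and Reloads

Write each $B\in\mathcal B$ as $B_1\times\dots\times B_{2m}$, and let $c(B)$ be the first entry of its type. Choose pairwise disjoint closed intervals $A_B\subset[0,1]$ of positive length, one for each cube. Decrease $\delta$ until it is at most the length of every $A_B$. Lemma 2 remains valid.

We define a finite directed graph. For each $B\in\mathcal B$, it has nodes
$$
(B,t),\quad 0\le t\le2m+c(B),\qquad\text{and}\qquad [B,t],\quad 2m+2\le t\le3m.
$$
We also write $[B,3m+1]$ for the node $(B,0)$. Each edge $e$ carries a closed interval $I_e$, called its *guard*.

**Table II.** Edges of the graph.

| Role | Edge | Range | Guard |
|---|---|---|---|
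| Marker | $(B,0)\to(B,1)$ | | $\{2\}$ |
| Test | $(B,t)\to(B,t+1)$ | $1\le t\le2m$ | $B_t$ |
| Wait | $(B,t)\to(B,t+1)$ | $2m<t<2m+c(B)$ | $[0,1]$ |
| Reload | $(B,t)\to[B',t+1]$ | $t=2m+c(B)$, $B'\in\mathcal B$ | $A_{B'}$ |
| Wait | $[B,t]\to[B,t+1]$ | $2m+2\le t\le3m$ | $[0,1]$ |

Every path uses a marker edge once every $L=3m+1$ steps. After the marker, it tests two words against its current cube $B$. It then reads the name of its next cube from coordinate $c(B)$ of a third word.

Because the cubes are disjoint, the test identifies $B$ to anyone who remembers both words. The reload step prevents an observer from trying the cubes one at a time.

### C. Realization on the Line

Number the nodes $1,2,\dots$, and put $p_i=10\cdot2^i$. Enlarge each guard $I_e$ to an open interval $J_e$. Take the enlargement smaller than $1/4$, and small enough that disjoint guards have enlargements with disjoint closures. For an edge $e:i\to j$, define
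$$
Z_e=p_i+I_e,\qquad V_e=p_i+J_e,\qquad V=\bigcup_eV_e.
$$
Edges leaving the same node have disjoint guards, so the intervals $V_e$ have disjoint closures. We can therefore choose smooth $f,g$, with $f$ compactly supported, such that
$$
f=p_j\ \text{ on }V_e\ \ (e:i\to j),\qquad g=0\ \text{ on every }Z_e,\qquad g=1\ \text{ outside }V. \tag{6}
$$
This defines $\mathcal G_m$.

Say that the plant is *at node $i$* when $x\in V$ and $f(x)=p_i$. If it is at node $i$, $d=0$, and $u\in I_e$ for an edge $e:i\to j$, then its next state lies in $Z_e$. It is then at node $j$, with zero output. Thus the plant follows the graph unseen for as long as the inputs satisfy the guards.

## VI. Conclusions

The d-tube guarantee of [1] extends to every $N$-reconstructible plant with a contracting Lipschitz state feedback, provided the observer and base controller may have order proportional to $N$. For continuous implementations this dependence is optimal, already for scalar plants. The dimension of the plant alone therefore cannot determine how large a recurrent observer must be.

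The results have several limits. Continuity is essential, since a discontinuous update can encode a whole window in one real number. The plants are obtained by a probabilistic argument and use up to $e^{O(m^2)}$ blind spots, and we do not bound their Lipschitz constants uniformly in $m$. Theorem 3 uses the access of $\mathcal Q$ to $\eta$, and does not cover parameters driven only by innovations. We leave open the best constants in Corollary 1 and the case of a single output.

## Appendix

### A. Proof of Theorem 1

*1) Observer.* Consider two disturbance-free trajectories with different inputs. Compare both with the trajectory that has the initial state of the first and the inputs of the second. Lipschitz continuity and (4) give
$$
|\Delta x_N|\le C\sum_{t=0}^{N-1}\big(|\Delta\eta_t|+|\Delta u_t|+|\Delta y_t|\big).
$$
Hence $x_N$ is a well-defined Lipschitz function of the window $(\eta_t,u_t,y_t)_{t=0}^{N-1}$, on the set of disturbance-free windows. A real Lipschitz function on a subset of Euclidean space has a Lipschitz extension to the whole space [17]. Extend each coordinate, and call the result $\Phi$.

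Let $\xi_t$ be a shift register holding the previous $N$ values of $(\eta,u,y)$, and set $\hat x_t=\Phi(\xi_t)$. This proves the first claim.

*2) Closed loop.* Call $(x,\xi)$ *matched* if $\xi$ is a disturbance-free window ending in the state $x$. Let $r_0$ be the distance from $(x_0,\xi_0)$ to the set of matched pairs. With $d_\tau=0$ for $\tau<0$, we have
$$
|x_t-\hat x_t|\le C\Big(r_0\mathbf 1_{t<N}+\sum_{\tau=t-N}^{t-1}|d_\tau|\Big). \tag{7}
$$
For $t\ge N$, compare with the disturbance-free trajectory started at $x_{t-N}$ under the same inputs. For $t<N$, start the comparison at any matched pair and take the infimum over such pairs. In both cases $\Phi$ is exact on the comparison window, and at most $N$ Lipschitz updates are involved. This proves (7).

Put $e=k_0(\eta,\hat x)-k_0(\eta,x)$ and $\nu=[e;\tilde y;d]$. By (7),
$$
|\nu_t|\le C\Big(r_0\mathbf 1_{t<N}+\sum_{\tau=t-N}^{t}|d_\tau|\Big). \tag{8}
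$$
With $(\eta,\nu)$ regarded as input, the closed loop is a cascade of $\mathcal Q$, the system
$$
x_{t+1}=f\big(x_t,\eta_t,k_0(\eta_t,x_t)+\tilde u_t+e_t\big)+w_t,
$$
and the shift register. Each stage has globally Lipschitz maps and is contracting, apart from the additive term $w$. Propagating each one-step perturbation by the contraction estimate, stage by stage, gives some $\alpha\in(0,1)$ with
$$
|\Delta\chi_t|\le C\alpha^t|\Delta\chi_0|+C\sum_{\tau<t}\alpha^{t-1-\tau}\big(|\Delta\eta_\tau|+|\nu^a_\tau|+|\nu^b_\tau|\big).
$$
Substituting (8) gives d-tube contraction with $\kappa=C(|\Delta\chi_0|+r_0^a+r_0^b)$. Since $z$ is a Lipschitz function of $(\chi,\eta,\nu)$, Young's convolution inequality gives the d-tube Lipschitz bound. ∎

### B. Proof of Lemma 1

We use two classical facts [16].

- A compact subset of $\mathbb R^{n_o}$ has finite closed covers of arbitrarily small mesh in which no point belongs to more than $n_o+1$ sets.
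- (Lebesgue.) If finitely many closed sets cover $[0,1]^m$ and none meets two opposite faces, then some point belongs to at least $m+1$ of them.

Suppose no fiber of $\varphi$ contains a $\delta$-crossing. Call two points of a fiber $\varphi^{-1}(\xi)$ equivalent if they are joined within that fiber by finitely many steps of size at most $\delta$ in the maximum norm. The classes are relatively open in a compact set, so they are finite in number and compact. None meets two opposite faces.

The classes therefore have pairwise disjoint open neighborhoods in the cube, none of which meets two opposite faces. By compactness, $\xi$ has an open neighborhood $O_\xi$ whose preimage lies in their union.

Cover $\varphi([0,1]^m)$ by finitely many closed sets $D$, each contained in some $O_\xi$, with multiplicity at most $n_o+1$. The corresponding neighborhoods split each $\varphi^{-1}(D)$ into finitely many disjoint closed pieces. These pieces cover the cube with multiplicity at most $n_o+1\le m$, and none meets two opposite faces. This contradicts Lebesgue's theorem. ∎

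### C. Proof of Lemma 2

Let $\delta=1/n$, with $n$ to be chosen. Call two distinct integer points *adjacent* if their distance in the maximum norm is one. A *path* will mean a sequence of $n$ distinct points of $\{0,\dots,n\}^m$ in which consecutive points are adjacent. There are at most $(n+1)^m3^{mn}$ paths.

Round each word $a$ of a $\delta$-crossing to $\lfloor na+\frac12\rfloor$, coordinatewise. Consecutive rounded points are equal or adjacent, and one coordinate runs from $0$ to $n$. After erasing loops, we find a path among these points.

Now mark each point of $\{0,\dots,n\}^{2m}$ independently with probability $9^{-m}$. Give each marked point an independent, uniformly random type. *Keep* a marked point if no adjacent point is marked. For each kept point $b$, include in $\mathcal B$ the cube with center $b/n$, side $1/n$, and the type of $b$. No two kept points are adjacent, so these closed cubes are disjoint.

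A point has at most $9^m-1$ adjacent points. It is therefore kept with a specified type with probability at least
$$
\frac{9^{-m}}{2m}\,(1-9^{-m})^{9^m-1}\ \ge\ \rho:=\frac1{6m\,9^m}.
$$
The product of two paths has $n^2$ points. Greedy selection gives at least $n^2/25^m$ of them at mutual distances of at least three. For these points, the events of being kept with the specified type depend on disjoint sets of random variables, and so are independent.

The probability that some product of two paths misses some type is thus at most
$$
2m\,(n+1)^{2m}\,9^{mn}\exp\!\big(-\rho n^2/25^m\big).
$$
This is below one for a suitable $n=e^{O(m)}$. Fix an outcome in which no type is missed.

For any two $\delta$-crossings and any type, some pair of their words now rounds to a kept point of that type. The pair lies in the corresponding cube. ∎

### D. Proof of Theorem 2

*1) Reconstructibility.* The maps $f$ and $h(x)=g(x)[1;x]$ are globally Lipschitz. Consider two trajectories with $d=0$ and the same input. Call a time *ambiguous* if the two plants are at distinct nodes at that time.

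If $t$ is not ambiguous, then
$$
|\Delta x_{t+1}|\le C|\Delta y_t|. \tag{9}
$$
Indeed, if both states lie in $V$, they are at the same node and $\Delta x_{t+1}=0$. Otherwise, say $x^a_t\notin V$. Then $g(x^a_t)=1$, and the two components of $\Delta y_t$ satisfy
$$
\Delta x_t=(\Delta y_t)_2-x^b_t\,(\Delta y_t)_1.
$$
The last term vanishes unless $x_t^b$ lies in the bounded set $V$. Hence $|\Delta x_t|\le C|\Delta y_t|$, and (9) follows.

Next, suppose $t$ and $t+1$ are both ambiguous. Let $i\ne i'$ be the nodes at time $t$. Then $p_i+u_t\in V_e$ and $p_{i'}+u_t\in V_{e'}$ for edges $e,e'$ leaving some nodes $j,j'$. All enlarged guards lie in $(-1,3)$, so
$$
\big|(p_i-p_{i'})-(p_j-p_{j'})\big|<4.
$$
Both differences are multiples of ten, and are therefore equal. A nonzero difference of two powers of two determines both powers, so $(j,j')=(i,i')$. The plants thus follow the edges $e,e'$. Moreover $u_t\in J_e\cap J_{e'}$, which implies $I_e\cap I_{e'}\ne\emptyset$.

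If all times $0,\dots,5m+1$ were ambiguous, we would obtain two graph paths with $5m+1=L+2m$ edges, always at distinct nodes, whose guards intersect at every step. The first path uses a marker among its first $L$ edges. Only a marker guard meets $\{2\}$, so the second path uses one at the same time.

At that time the paths are at $(B,0)$ and $(B',0)$ with $B\ne B'$. The next $2m$ edges give $B_t\cap B'_t\ne\emptyset$ for every $t$. Hence $B\cap B'\ne\emptyset$, a contradiction.

So (9) holds for some $t\le5m+1$. Propagating it forward with the Lipschitz bound of $f$ gives (4) with $N=5m+2$.

*2) Failure of small observers.* Fix a continuous observer with $n_o<m$, and feed it $\eta\equiv0$ and $y\equiv0$. In period $j\ge0$, the input will be $u_{jL}=2$, followed by three words of length $m$.

Given the observer state at the start of a word, its state at the end is a continuous function of that word. By Lemma 1, this function is constant on a $\delta$-crossing. Proceeding through the words in order, we obtain crossings
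$$
X_j^1,\ X_j^2,\ X_j^3,\qquad j=0,1,\dots
$$
such that the observer states at the ends of all words are the same for every choice of words from these crossings. In particular, the estimate $\hat x_{t_j}$ at time $t_j=jL+2m+1$ does not depend on those choices.

Let $c_j$ be a direction of $X_j^3$. By Lemma 2, $X_j^1\times X_j^2$ meets cubes $B^+$ and $B^-$ of types $(c_j,+)$ and $(c_j,-)$. The intervals
$$
p_{(B^+,2m)}+[0,1]\qquad\text{and}\qquad p_{(B^-,2m)}+[0,1]
$$
are at least $19$ apart. One of them is therefore at distance at least $9$ from $\hat x_{t_j}$. Let $B^{(j)}$ be the corresponding cube. This defines all the cubes $B^{(j)}$ before any word is chosen.

In period $j$, choose the first two words so that their pair lies in $B^{(j)}\cap(X_j^1\times X_j^2)$. Choose the third word from $X_j^3$ with coordinate $c_j$ in $A_{B^{(j+1)}}$. Such a word exists because this coordinate runs from $0$ to $1$ in steps no longer than the interval.

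Since $c(B^{(j)})=c_j$, these inputs satisfy the guards along an infinite graph path through $(B^{(0)},0),(B^{(1)},0),\dots$. Take $x_0\in Z_e$ for an edge $e$ entering $(B^{(0)},0)$. One such edge is a reload edge of any cube with $c(B)=m$.

By (6), the disturbance-free plant follows this path with $y\equiv0$. The observer therefore receives exactly the data assumed above. Finally,
$$
x_{t_j}=p_{(B^{(j)},2m)}+u_{t_j-1},\qquad u_{t_j-1}\in[0,1],
$$
so $|x_{t_j}-\hat x_{t_j}|\ge9$ for every $j$. ∎

### E. Proof of Theorem 3 & the Corollaries

*1) Theorem 3.* We build an observer from the base controller. For fixed $(s,y)$, the map $\eta\mapsto k(s,\eta,y)+(\ell+1)\eta$ is continuous, and all its difference quotients are at least one. The equation
$$
u=k(s,\eta,y)+(\ell+1)\eta
$$
therefore has a unique solution $\eta=E(s,u,y)$, and $E$ is Lipschitz.

Consider the following system, with input $(u,y)$, state $(s,\hat x,\hat s)$, and zero initial state:
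$$
\begin{aligned}
\eta_t&=E(s_t,u_t,y_t), & s_{t+1}&=f_b(s_t,\eta_t,u_t,y_t),\\
u'_t&=k(\hat s_t,\eta_t,h(\hat x_t))+(\ell+1)\eta_t, & \hat x_{t+1}&=f(\hat x_t)+u'_t,\\
&& \hat s_{t+1}&=f_b(\hat s_t,\eta_t,u'_t,h(\hat x_t)).
\end{aligned}
$$
It is a continuous observer of order $2n_s+1$.

Along any disturbance-free plant trajectory, both $(x,s)$ and $(\hat x,\hat s)$ solve the closed-loop equations for $\tilde u=(\ell+1)\eta$, with the same sequence $\eta$ and $d=0$. The system producing $\tilde y$ does not affect these equations. By d-tube contraction, $x_t-\hat x_t\to0$. The observer converges, so Theorem 2 gives $2n_s+1\ge m$. ∎

*2) Corollary 1.* The plant $\mathcal G_m$ is $N$-reconstructible because $5m+2\le N$. Theorems 2 and 3 give the lower bounds. Theorem 1, with $k_0=-f$ and a window of $(u,y)$, gives the upper bounds. ∎

*3) Corollary 2.* Take the disjoint union of the graphs for $m=1,2,\dots$, keeping the enlarged guards chosen for each. Number all nodes consecutively, and define $f,g$ by (6). A bounded set meets only finitely many $V_e$, so $f,g$ can be chosen smooth. Part 2 of Appendix D applies to each graph, and rules out every finite order.

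Now consider two disturbance-free trajectories with equal inputs and outputs. By the argument for (9), they coincide after their first non-ambiguous time. Until then, they follow graph paths whose enlarged guards intersect.

If both paths lie in the $m$th graph, some time $t\le5m+1$ is not ambiguous, as before. Otherwise they lie in graphs with periods $L\ne L'$. An enlarged marker guard meets only enlarged marker guards, so the paths must use their markers simultaneously. This cannot continue for $2\max(L,L')$ steps.

A bounded set of initial states involves only finitely many graphs, which gives the uniform bound. ∎

## References

[1] N. H. Barbara, R. Wang, A. Megretski, and I. R. Manchester, "React to surprises: Stable-by-design neural feedback control and the Youla-REN," arXiv:2506.01226, 2025.

[2] D. G. Luenberger, "Observing the state of a linear system," *IEEE Trans. Military Electronics*, vol. 8, 1964.

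[3] V. Andrieu and L. Praly, "On the existence of a Kazantzis–Kravaris/Luenberger observer," *SIAM J. Control Optim.*, vol. 45, 2006.

[4] L. Brivadis, V. Andrieu, and U. Serres, "Luenberger observers for discrete-time nonlinear systems," in *IEEE Conf. Decision and Control*, 2019.

[5] P. Bernard and V. Andrieu, "Luenberger observers for nonautonomous nonlinear systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[6] P. E. Moraal and J. W. Grizzle, "Observer design for nonlinear systems with discrete-time measurements," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[7] G. Q. B. Tran and P. Bernard, "Arbitrarily fast robust KKL observer for nonlinear time-varying discrete systems," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[8] B. Yi, R. Wang, and I. R. Manchester, "Reduced-order nonlinear observers via contraction analysis and convex optimization," *IEEE Trans. Autom. Control*, vol. 67, 2022.

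[9] M. Revay, R. Wang, and I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[10] Y. Kawano, A. J. van der Schaft, and J. M. A. Scherpen, "Youla–Kučera parameterization in contraction framework," *IEEE Trans. Autom. Control*, vol. 70, 2025.

[11] A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, "A nonlinear separation principle via contraction theory: Applications to neural networks, control, and learning," arXiv:2604.15238, 2026.

[12] M. Hazewinkel, S. I. Marcus, and H. J. Sussmann, "Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem," *Systems & Control Letters*, vol. 3, 1983.

[13] M. C. Smith and K. P. Sondergeld, "On the order of stable compensators," *Automatica*, vol. 22, 1986.

[14] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

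[15] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[16] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton University Press, 1941.

[17] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.
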